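# The Price of Low Degree in Constant Coefficient Iterative Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant coefficient iteration for $Ax=y$ has a degree $k$, the number of matrix-vector products in a step, and an order $m$, the number of steps remembered. This paper determines how much speed is lost by keeping the degree low when the order is unlimited and the eigenvalues are known. Speed means the asymptotic rate from arbitrary initial vectors.

Consider Hermitian positive definite matrices with at most $N$ distinct eigenvalues and condition number at most $\kappa$, where $\kappa\ge2^N$. For $k$ up to a small fixed fraction of $N$, the best method of degree $k$ needs $(2k\log_2\kappa/N)^{\Theta(N/k)}$ steps per digit in the worst case. The conjugate gradient algorithm needs $N$ steps altogether in exact arithmetic. For fixed $k$ and $\varepsilon>0$, a spectrum of $O(\log\kappa)$ points forces $\Omega(\kappa^{1/2-\varepsilon})$ steps per digit.

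For eigenvalue regions made of finitely many disjoint continua, with a connected complement that contains $0$, methods of degree $k$ approach the optimal polynomial rate exactly when every component has harmonic measure a multiple of $1/k$. For all such regions, the best rate is found asymptotically as $k\to\infty$.

## Contents

1. Introduction
2. Survey
3. Stationary Methods
4. Isolated Eigenvalues
5. Eigenvalue Regions

References

Appendix 1. Proofs

## 1. Introduction

This paper asks whether memory can take the place of matrix-vector products in iterations with constant coefficients. In general it cannot, and the loss can be exponential.

The question comes from Grcar's operator coefficient methods [9]. A method oc$(k,m)$ is a recurrence of order $m$ whose coefficients are polynomials of degree $k$ in the matrix. Experiments with residual minimization led Grcar to suggest that the convergence rate might depend on the product $km$. Low degree and high order would then be the economical choice. For constant coefficients he expressed the rate of a given method in terms of the eigenvalues, and he left open the choice of the best coefficients.

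Classical theory favors the exchange of degree for order. On a connected eigenvalue region, methods of degree $1$ and growing order approach the best rate per product that any polynomial method can have. Much of the power of Krylov space methods, however, comes from gaps in the spectrum. The question is how well constant coefficients can use those gaps.

There are three main results, and all of them allow unlimited order. First, the worst cost over positive spectra with $N$ points and condition number at most $\kappa$, where $\kappa\ge2^N$, is determined up to constants in the exponent. The exponent is $N/k$. Second, for fixed $k$, logarithmically many eigenvalues are nearly as hard as an entire interval. Complex eigenvalues can force a superpolynomial cost even at condition number $2$. Third, for regions with finitely many components, an arithmetic condition decides which degrees are optimal, and the loss at other large degrees is found asymptotically.

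Section 2 reviews earlier work. Section 3 turns the choice of coefficients into a problem about analytic functions, and shows that operator coefficient methods are as fast as any other stationary scheme. Sections 4 and 5 state the results. Proofs are collected in the appendix.

## 2. Survey

Scalars are complex. The set $K$ is compact, contains the eigenvalues of $A$, and excludes $0$. When it exists, $g$ is Green's function for the exterior of $K$ with pole at infinity. The best asymptotic rate per product of polynomial methods on $K$ is then $e^{-g(0)}$ [5].

### 2a. Connected Regions

**Second Order Methods, 1950.** Frankel's iteration [7] has rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on $[1,\kappa]$, which equals $e^{-g(0)}$. Arjevani, Shalev-Shwartz and Shamir [1] derive lower bounds for stationary methods from their characteristic polynomials. Those bounds concern methods that must serve the whole interval.

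**Euler Methods, 1983.** Niethammer and Varga [15], and Eiermann, Niethammer and Varga [5], obtain stationary methods from conformal maps. These are asymptotically optimal when the exterior of $K$ is simply connected. Gutknecht's $(k,\ell)$-step methods [11] use past residuals as well as past iterates. In the present notation they all have degree $1$.

### 2b. Disconnected Regions

**Extremal Polynomials, 1969.** Widom [18] describes Chebyshev polynomials for systems of smooth closed curves by means of bounded multivalued functions. His extremal problem reappears in Section 5.

**Hybrid and Cyclic Methods, 1989 and 2022.** Eiermann, Li and Varga [4] transform the matrix by a polynomial before iterating. Goujaud, Scieur, Dieuleveut, Taylor and Pedregosa [8] use cyclic step sizes with momentum on unions of intervals. These are the closest precedents for Section 5, but they treat particular families of methods. Kelner et al. [12] give recursive, nonstationary step schedules for widely separated clusters.

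**Feedback Control.** Choosing coefficients of degree $1$ is a robust stabilization problem [17]. Theorems about omitted values have been applied to simultaneous stabilization [2], and periodic controllers are known to outperform constant ones on some problems [13]. The formulation in Section 3 follows that point of view.

I know of no earlier bounds of the kind in Section 4, which hold for every degree and all orders when the eigenvalues are finite in number and known in advance.

## 3. Stationary Methods

A homogeneous, constant coefficient oc$(k,m)$ method is
$$x_n=\sum_{j=1}^m c_{0,j}\,x_{n-j}+\sum_{i=1}^k\sum_{j=1}^m c_{i,j}\,A^{i-1}r_{n-j},\qquad \sum_{j=1}^m c_{0,j}=1,$$
where $r_n=y-Ax_n$. Put
$$P_j(\lambda)=c_{0,j}-\sum_{i=1}^k c_{i,j}\lambda^i,\qquad P(\lambda,X)=X^m-\sum_{j=1}^m P_j(\lambda)X^{m-j},$$
and let $r(\lambda)$ be the largest modulus of a root $X$. By Grcar's Theorem 2 [9], the rate from arbitrary initial vectors is governed by the largest $r(\lambda)$ among the eigenvalues. Define
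$$R_k(K)=\inf\ \max_{\lambda\in K}r(\lambda),\qquad T_k(K)=\frac{1+R_k(K)}{1-R_k(K)}.$$
The infimum is over **all orders and all coefficients**, which may depend on $K$. Always $R_k\le1$, so $1\le T_k\le\infty$. When $T_k$ is large, the best methods take about $T_k/2$ steps to reduce the error by a factor $e$.

Call $F(\lambda,t)$ *admissible with target $\rho$*, where $0<\rho<1$, if it is a polynomial of degree at most $k$ in $\lambda$, is holomorphic for $|t|<1$, and satisfies
$$F(\lambda,0)\equiv1,\qquad F(0,\rho)=0,\qquad F(\lambda,t)\ne0\quad(\lambda\in K,\ |t|<1).$$

A *stationary scheme of degree $k$* is more general than an operator coefficient method. It keeps any finite number of vectors and repeats one fixed list of operations. Each operation is a linear combination of available vectors and $y$, or is a product by $A$. There are at most $k$ products in the list. A method with one product per step and coefficients of period $k$ is an example.

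For scalar $A=\lambda$, a step of the scheme has the form $v\mapsto G(\lambda)v+e(\lambda)y$. Its rate on $K$ is the largest spectral radius of $G(\lambda)$ there. It *solves the equations on $K$* if this rate is below $1$ and the first entry of $v$ tends to $y/\lambda$ for each $\lambda\in K$.

> **Theorem 1.** $R_k(K)$ is the infimum of the targets of admissible functions, or $1$ if there are none. If $K$ has at least $k+2$ points, then every stationary scheme of degree $k$ that solves the equations on $K$ has rate at least $R_k(K)$.

The hyperbolic distance from $0$ to $\rho$ in the unit disk is $\log\frac{1+\rho}{1-\rho}$. So $\log T_k$ is the infimal hyperbolic distance in which $k$ roots can start at infinity, avoid the eigenvalues, and bring one of their number to the origin. The disk may be replaced by any conformally equivalent domain.

## 4. Isolated Eigenvalues

With $N$ distinct eigenvalues, degree $N$ and order $1$ give rate $0$. The principal theorem tells what happens at lower degrees.

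> **Theorem 2.** There are absolute constants $c,C>0$ with the following properties. Let $1\le k\le N$, let $\kappa>1$, and put
> $$H=2k\,\max\Big(1,\frac{\log_2\kappa}{N}\Big).$$
> (a) If $\kappa\ge2^N$ and $q=\kappa^{1/N}$, then $K=\{1,q,\ldots,q^{N-1}\}$ has
> $$T_k(K)\ge H^{\,cN/k-1}.$$
> (b) Every $K\subset[1,\kappa]$ with at most $N$ points has
> $$T_k(K)\le H^{\,CN/k}.$$

Thus geometric progressions are the hardest positive spectra when $\kappa\ge2^N$, apart from constants in the exponent. For $\kappa=2^N$ one has $H=2k$, and $(N/k)\log 2k=O(\log N)$ only when $N/k$ is bounded.

> **Corollary to Theorem 2.** For $K=\{1,2,\ldots,2^{N-1}\}$ and $k=k(N)\le N$, the quantity $T_k(K)$ is bounded by a polynomial in $N$ exactly when $N/k$ is bounded.

**Table 1.** *Values of $(1+R)/(1-R)$, where $R$ is the rate, for eigenvalues $1,2,\ldots,2^{N-1}$.*

| method | value |
|---|---|
| best Richardson iteration | $2^{N-1}$ |
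| Frankel's iteration for the enclosing interval | $2^{(N-1)/2}$ |
| degree $k\le cN/2$, unlimited order | $(2k)^{\Theta(N/k)}$ |
| degree $N$, order $1$ | $1$ |

Lower bounds pass to larger sets. They therefore also hold for matrices of any size with tight clusters of eigenvalues that include these points.

The lower bound rests on a version of Schottky's theorem with controlled dependence on $k$. It shows that the roots of $F$ need hyperbolic distance of order $\log H$ to pass each group of $O(k)$ eigenvalues. The upper bound moves all $k$ roots together past one such group at a time.

The next theorem fixes the degree and asks how bad matters can be.

> **Theorem 3.** Fix $k\ge1$.
>
> (a) For $0<\varepsilon<1/2$ there is an integer $\nu=\nu(k,\varepsilon)$ such that, whenever $\kappa$ is a power of $2$, the set $K=\{2^{j/\nu}:0\le j\le\nu\log_2\kappa\}$ has
> $$T_k(K)\ge2^{-\nu/2}\kappa^{1/2-\varepsilon}.$$
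> (b) There is $c_k>0$ such that, for every integer $\nu\ge5(2k+1)$, the set $K$ of points of $(\mathbb Z+i\mathbb Z)/\nu$ in $1\le|\lambda|\le2$ has
> $$T_k(K)\ge\exp\big(c_k\sqrt N\big),\qquad N=\#K.$$

Frankel's iteration attains $\sqrt\kappa$ knowing only the ends of the spectrum. In part (a) there are just $O(\log\kappa)$ eigenvalues. Knowing all of them, with unlimited memory, improves the exponent by at most $\varepsilon$. Part (b) shows that poor conditioning is unnecessary when the eigenvalues are complex.

These results have limits. They concern the spectral radius, which governs arbitrary initial vectors and perturbations. A specially prepared start may leave slow modes unexcited. They say nothing about coefficients chosen afresh at each step. The constants are not optimized, and the orders needed for the upper bound are not estimated.

## 5. Eigenvalue Regions

Now let $K$ have finitely many components, none a single point. Let its complement $D$ in the Riemann sphere be connected. Write $\omega_j$ for the harmonic measure at infinity of the $j$th component. Define
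$$M_k=\sup|f(0)|,$$
where $f$ ranges over functions holomorphic in $D\setminus\{\infty\}$, with $f(\lambda)=O(|\lambda|^k)$ at infinity and $\limsup|f|\le1$ at the boundary. This is Widom's extremal problem [18], normalized at $0$. It involves one function of one variable and makes no reference to order.

> **Theorem 4.** For such a set $K$:
>
> (a) $e^{-kg(0)}\le R_k(K)\le1/M_k$ for every $k$.
>
> (b) $R_k(K)=e^{-kg(0)}$ if and only if every $k\omega_j$ is an integer.
>
> (c) $M_kR_k(K)\to1$ as $k\to\infty$.

No smoothness is assumed. For one component, part (b) is the classical optimality of degree $1$. With two or more components, degree $1$ is never optimal. If some $\omega_j$ is irrational, then no degree is optimal, however high the order.

The proof also supplies coefficients. Given $f$ with $|f(0)|>1$, form the polynomial in $\lambda$ whose roots solve $f(\lambda)=f(0)X$, and truncate its expansion in powers of $1/X$. By part (c), this construction is asymptotically the best possible.

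## Appendix 1. Proofs

Besides elementary complex analysis and potential theory, two published results are used.

- **Dufresnoy's theorem** [3] [10]. The holomorphic maps from a disk into complex projective space $\mathbb P^k$ that omit $2k+1$ fixed hyperplanes in general position form a normal family of maps into $\mathbb P^k$.
- **Vesentini's theorem** [16, Section 6.4]. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

### Proof of Theorem 1

*Part 1.* If a method has rate at most $\rho\in(0,1)$, then $1-\sum_jP_j(\lambda)(t/\rho)^j$ is admissible with target $\rho$.

Conversely, let $F$ be admissible with target $\rho$, and let $F_m$ be its Taylor polynomial of degree $m$ in $t$. Then
$$F_m(\lambda,t)-F_m(0,\rho)\,t/\rho$$
equals $1$ at $t=0$ and vanishes at $(0,\rho)$. The substitution $t=\rho/X$ makes it $X^{-m}P(\lambda,X)$ for a homogeneous method. Given $\theta<1$, it has no zeros on $K\times\{|t|\le\theta\}$ once $m$ is large. The rate is then at most $\rho/\theta$.

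*Part 2.* For a stationary scheme, give the $i$th product its own variable $\lambda_i$. With the other variables fixed, the matrix $[G,\,e]$ is a constant plus $\lambda_i$ times a matrix of rank at most one. The same is true of $[I-tG,\,e]$, so its minors are affine in each $\lambda_i$. They have degree at most $k$ when all $\lambda_i=\lambda$.

By Cramer's rule, the first entry of the limit is $y\,\Delta(\lambda)/\det(I-G(\lambda))$ with $\deg\Delta\le k$. The polynomial $\lambda\Delta(\lambda)-\det(I-G(\lambda))$ has degree at most $k+1$ and vanishes on $K$, so it is zero. Hence $\det(I-G(0))=0$. For any $\rho$ strictly between the rate and $1$, the function $\det(I-tG(\lambda)/\rho)$ is admissible with target $\rho$. ∎

### Proof of Theorem 2

There are nine parts. The first four prove the lower bound. The letter $C$ denotes absolute constants whose values may change.

*Part 1. An estimate of Schottky type.* Let $u_1,\ldots,u_{8k}$ be harmonic for $|z|<6$. Put $u=\max_ju_j$ and $\operatorname{osc}=u-\min_ju_j$. Suppose that at each point at most $k$ indices satisfy $u_j<u-E$, where $E>0$. The claim is
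$$\operatorname{osc}(z)\le C\big(\operatorname{osc}(0)+E\big)\qquad(|z|\le2).\tag{1}$$
The argument adapts the potential-theoretic proofs of Picard's theorem by Eremenko and Sodin [6] and Lewis [14]. What matters here is that $C$ does not depend on $k$.

Write $aB$ for the concentric dilation of a disk $B$. Two facts are needed.

(i) Let $v\ge0$ be subharmonic near the closure of $4B$, with Riesz mass at most $G$ in $4B$. If $v\le E$ on half the area of $B$, then $v\le C(E+G)$ on $3B$.

To see this, write $v$ as a nonnegative harmonic function minus a Green potential. The potential has mean at most $CG$ on $B$. So the harmonic function is at most $E+CG$ somewhere in $B$, and Harnack's inequality applies.

(ii) For each $\epsilon>0$ there is $\eta>0$ such that a harmonic function bounded in modulus by $1$ on $3B$, and by $\eta$ on half the area of $B$, is bounded by $\epsilon$ on $2B$.

Otherwise a normal family would have a nonzero limit that vanishes on a set of positive area.

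Call $j$ *good for $B$* if $u-u_j\le E$ on at least three quarters of $B$. At each point at most one eighth of the indices fail this inequality. So at least $4k$ indices are good.

Let $\mu$ be the Riesz measure of $u$, which is also that of each $u-u_j$. For $|z|<5$, let $B(z)$ have center $z$ and radius $(5-|z|)/10$. Put $G=\sup_z\mu(B(z))<\infty$. We show that $G\le CE$, and may assume $G\ge E$.

Choose $B=B(z)$ with $\mu(B)\ge G/2$. A bounded number of the disks $B(z')$ cover $4B$, so $\mu(4B)\le CG$. By (i), good indices $i,j$ satisfy $|u_i-u_j|\le C_1G$ on $3B$. They also satisfy $|u_i-u_j|\le E$ on half of $B$.

Take $\epsilon=1/(10C_1)$ in (ii). If $E>\eta C_1G$, there is nothing more to show. Otherwise $|u_i-u_j|\le G/10$ on $2B$ for all good $i,j$. Since more than $k$ indices are good, at each point one of them is within $E$ of $u$. Thus $0\le u-u_j\le E+G/10$ on $2B$ for a good $j$. Jensen's formula gives
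$$\tfrac12G\log2\le E+G/10,$$
and again $G\le CE$.

It follows that $\mu(\{|z|<4\})\le CE$. By (i) for the unit disk, some $j$ has $u-u_j\le CE$ for $|z|<3$. For every $i$, the function $u_j-u_i+CE$ is then nonnegative and harmonic there. Harnack's inequality proves (1).

*Part 2. Interpolation at geometric nodes.* Put
$$h=k\log q,\qquad Q=q^{8k}=e^{8h},\qquad V(s)=\{s/q,\ s/q^2,\ \ldots,\ s/Q\}.$$
Assume until the end of Part 4 that $h$ exceeds a large absolute constant $h_0$. Let $p$ be a polynomial of degree at most $k$.

The Lagrange polynomials for any $k+1$ points of $V(s)$ are bounded by $Q^k$ on $V(s)$, because $q\ge2$. Also $\log((k+1)Q^k)\le13h^2$. Therefore
$$\text{at most $k$ points $a\in V(s)$ have }\ \log|p(a)|<\max_{V(s)}\log|p|-13h^2.\tag{2}$$

Say that $p$ is *flat to radius $s$* if $p(0)\ne0$ and $|p(\lambda)/p(0)-1|\le1/2$ for $|\lambda|\le s$. By Schwarz's lemma,
$$p\text{ flat to radius }s\quad\Longrightarrow\quad\Big|\log\frac{p(a)}{p(b)}\Big|\le\frac2Q\quad\text{for }a,b\in V(s/Q),\tag{3}$$
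with the principal logarithm. In the other direction, there is an absolute $\eta_0>0$ such that
$$\Big|\log\frac{p(a)}{p(b)}\Big|\le\eta_0\ \text{ for all }a,b\in V(s)\quad\Longrightarrow\quad p\text{ is flat to radius }s/Q.\tag{4}$$

To prove (4), scale the $k+1$ smallest nodes to $1,q,\ldots,q^k$. For $|\lambda|\le1$, the $i$th Lagrange polynomial is bounded by
$$\prod_{j\ne i}\frac{1+q^j}{|q^i-q^j|}\le2^{-i(i+1)/2}\,\frac{\prod_{j\ge0}(1+2^{-j})}{\prod_{j\ge1}(1-2^{-j})^2}.$$
These bounds have a sum bounded by an absolute constant. Interpolating $p/p(b)-1$ therefore bounds it by $1/5$ on the disk when $\eta_0$ is small. This implies flatness.

*Part 3. Flatness persists.* Let $F$ be admissible with target $\rho$. Substitute $t=\tanh(\pi z/24)$ and write $F(\lambda,z)$ for the result, defined on $|\operatorname{Im}z|<6$. The target becomes the real point $z_*$ with
$$\frac{\pi z_*}{12}=\log\frac{1+\rho}{1-\rho}.$$

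Let $s\in K$ with $s\ge Q^4$. Suppose $F(\cdot,x)$ is flat to radius $s$ at a real point $x$. The claim is that, for an absolute $\gamma\in(0,1)$,
$$F(\cdot,z)\text{ is flat to radius }s/Q^4\quad\text{for }x\le z\le x+\gamma\log h.\tag{5}$$

Let $a,b$ both belong to $V(s/Q)$, or both to $V(s/Q^3)$. Let
$$f_{ab}(z)=\log\frac{F(a,z)}{F(b,z)}$$
be the holomorphic branch that is principal at $x$. By (3), $|f_{ab}(x)|\le2/Q$.

By (2), Part 1 applies with $E=13h^2$ to the functions $\log|F(a,z)|$ for either set of nodes. It applies around every real center. Iterating (1) along the real axis bounds $\operatorname{Re}f_{ab}$ for $|\operatorname{Im}z|\le2$. The gradient estimate for harmonic functions then gives
$$|f_{ab}'(z)|\le C^{\,1+|\operatorname{Re}z-x|}\,h^2\qquad(|\operatorname{Im}z|\le1).\tag{6}$$

First use $V(s/Q)$. On the disk $|z-x|\le h^{-3}$, (6) gives $|f_{ab}|\le2/Q+C/h\le\eta_0$. By (4), $F(\cdot,z)$ is flat to radius $s/Q^2$ throughout this disk.

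Now use $V(s/Q^3)$. By (3) and continuity, $|f_{ab}|\le2e^{-8h}$ on the same small disk. If $\gamma$ is small enough, (6) gives $|f_{ab}|\le h^3$ on the rectangle
$$|\operatorname{Re}z-x|\le\gamma\log h+2,\qquad|\operatorname{Im}z|\le1.$$
Hadamard's three circles theorem with radii $h^{-3},\frac12,1$ yields
$$\log|f_{ab}/h^3|\le-h/\log h\qquad(|z-x|\le\tfrac12).$$

Move the center to the right by $\frac14$ and apply the theorem with radii $\frac14,\frac12,1$. This halves the negative bound. After at most $4\gamma\log h+1$ such moves, and with $\gamma\le1/10$, we obtain
$$|f_{ab}|\le h^3e^{-\sqrt h}\le\eta_0\quad\text{on }[x,\,x+\gamma\log h].$$
Now (4) proves (5).

*Part 4. The lower bound.* The polynomial $F(\cdot,0)=1$ is flat to radius $q^{N-1}$. So (5) can be used
$$J=\Big\lfloor\frac{N-1}{32k}\Big\rfloor\ge\frac N{32k}-1$$
times. A flat polynomial does not vanish at $0$, so $z_*\ge J\gamma\log h$. By Theorem 1,
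$$\log T_k(K)\ge\frac{\pi\gamma}{12}\,J\log h.$$

To remove the assumption on $h$, fix an absolute integer $d\ge3$ with $d\log2>h_0$, and keep only every $d$th eigenvalue. At least $N/d$ points remain. The new $h$ is $dk\log q$, which exceeds both $h_0$ and $H$. Since $\pi\gamma/12<1$, part (a) follows.

*Part 5. Links.* Now let $K\subset[1,\kappa]$ have at most $N$ points. Put $\Sigma=\{|\operatorname{Im}w|<1\}$.

A *link of length $L\ge1$* from $p$ to $p'$ is a function $\Phi(\lambda,w)$, of degree at most $k$ in $\lambda$ and holomorphic for $w\in\Sigma$, with two properties. Up to nonzero constant factors, $\Phi(\cdot,0)=p$ and $\Phi(\cdot,L)=p'$. For each $a\in K$,
$$0<\sup_\Sigma|\Phi(a,\cdot)|\le\exp(e^L)\,\inf_\Sigma|\Phi(a,\cdot)|.\tag{7}$$

Links can be reversed. It suffices to define $\Phi$ on any simply connected proper subdomain of the plane, with $p$ and $p'$ attained at hyperbolic distance at most $L$. Indeed, $0$ and $L$ are at distance $\pi L/2$ in $\Sigma$, so some holomorphic map of $\Sigma$ into that domain takes them to the two points.

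Three kinds of links will be used.

*Linear links.* Suppose $p$ and $p'$ are positive on $K$, with ratio in $[\frac1{10},10]$. Then $(1-w)p+wp'$, for $w$ within $1/200$ of $[0,1]$, gives a link of length $C$.

*Exponential links.* Let $w_0\le w_1$ be real. Suppose that at each eigenvalue, either $|e^wf|\ge2|p|$ for both $w=w_0,w_1$, or $|p|\ge2|e^wf|$ for both. Suppose the larger term is nonzero. Use $p+e^wf$ on the strip $w_0-\frac12<\operatorname{Re}w<w_1+\frac12$. Its modulus is comparable to that of the larger term throughout. This links $p+e^{w_0}f$ to $p+e^{w_1}f$ with length $C\log(2+w_1-w_0)$.

*Root links.* Put $S_c(\lambda)=1+(\lambda/c)^k$. For $c\ge c'>0$, there is a link from $S_c$ to $S_{c'}$ of length $L=C\log(2kc/c')$. The logarithms of their roots lie in the rectangle
$$\log c'-1<\operatorname{Re}\zeta<\log c+1,\qquad\frac\pi{2k}<\operatorname{Im}\zeta<2\pi-\frac\pi{2k}.$$
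Traveling by way of the horizontal midline shows that corresponding roots are within hyperbolic distance $L$. Join each pair by a holomorphic map $\zeta_j$ of $\Sigma$ into the rectangle, and take $\Phi=\prod_j(\lambda-e^{\zeta_j(w)})$. At $a>0$, each factor has modulus between $(a+c')/(Ck)$ and $3(a+c)$. This gives (7).

*Part 6. Joining links.* Suppose links $\Phi_1,\ldots,\Phi_J$ of lengths $L_j$ pass through polynomials $p_0=1,p_1,\ldots,p_J$, where $p_J(0)=0$. The claim is
$$\log T_k(K)\le C\sum_jL_j.\tag{8}$$

Rescale the links so that their ends agree exactly. For a large absolute constant $\Lambda$, put
$$x_1=0,\qquad x_{j+1}=x_j+L_j+2\Lambda(L_j+L_{j+1}),\qquad x_*=x_J+L_J.$$
On the strip $|\operatorname{Im}z|<1/16$, define
$$\beta_j(z)=\exp\big(-e^{x_j-z}-e^{z-x_j-L_j}\big),\qquad w_j(z)=L_j\,\frac{\int_0^z\beta_j}{\int_0^{x_*}\beta_j}.$$
The denominator is at least $e^{-2}L_j$, and $|\beta_j|\le1$. So $|w_j'|\le e^2|\beta_j|$ and $|\operatorname{Im}w_j|<\frac12$. Set
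$$F(\lambda,z)=1+\sum_{j=1}^J\big(\Phi_j(\lambda,w_j(z))-p_{j-1}(\lambda)\big).$$
Then $F(\cdot,0)=1$ and $F(\cdot,x_*)=p_J$. It remains to exclude zeros on $K$.

Cut the real line at the midpoints of the gaps between the intervals $[x_j,x_j+L_j]$. Suppose $\operatorname{Re}z$ lies in the $i$th piece. For $j\ne i$, let $\ell_{ij}$ be the sum of the lengths of the links from $i$ to $j$ inclusive. The $i$th piece is at distance at least $\Lambda\ell_{ij}$ from the $j$th interval.

At horizontal distance $d$ from that interval, $|\beta_j|\le\exp(-e^d/2)$. Integrate from $0$ when $j>i$, and from $x_*$ when $j<i$. This shows that $w_j(z)$ is within $C\exp(-e^{\Lambda\ell_{ij}}/2)$ of $0$ or of $L_j$, respectively.

By (7), for $a\in K$,
$$\sup|\Phi_j(a,\cdot)|\le\exp(e^{\ell_{ij}})\inf|\Phi_i(a,\cdot)|.$$
The sum defining $F$ telescopes, and Cauchy's estimate for $\partial_w\Phi_j$ gives
$$\left|\frac{F(a,z)}{\Phi_i(a,w_i(z))}-1\right|\le C\sum_{j\ne i}\exp\big(e^{\ell_{ij}}-\tfrac12e^{\Lambda\ell_{ij}}\big).$$
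Since $\ell_{ij}\ge|i-j|+1$, this is less than $1$ when $\Lambda$ is large.

So $F$ becomes admissible when the strip is mapped onto the disk. The hyperbolic distance from $0$ to $x_*$ is $8\pi x_*$, and $x_*\le(4\Lambda+1)\sum_jL_j$. This proves (8).

*Part 7. Separating polynomials.* Let $n=\lfloor k/10\rfloor$. Consider an open interval of positive numbers that contains a set $W$ of at most $n$ eigenvalues. Rescale $\lambda$ so that the interval is $(1/\sigma,\sigma)$, and suppose $\sigma\ge10^5k$.

Divide $[104k/\sigma,\,208k/\sigma]$ into $n+1\le k$ equal pieces. One has no eigenvalue in its interior. Its midpoint $c_-<1$ is at distance at least $c_-/(4k)$ from every eigenvalue.

Let $\xi=\lambda/c_-$ and $\Pi(\xi)=\prod_{a\in W}(\xi-a/c_-)$. Define
$$b_-(\lambda)=1+\frac{\xi^n}{2\pi i}\oint_{|\zeta|=1}\frac{\Pi(\zeta)-\Pi(\xi)}{(\zeta-\xi)\,\Pi(\zeta)}\,\frac{d\zeta}{\zeta^n}.$$
This is a real polynomial of degree at most $2n$. If $W$ is empty it equals $1$. Otherwise $n\ge1$, and residues show that it equals $1$ at the points of $W$ below $c_-$, and $0$ at those above.

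For $|\xi|=2$ and $|\zeta|=1$, one has $|\Pi(\xi)/\Pi(\zeta)|\le(13k)^n$. When $W$ is not empty, the integral has degree less than $n$ in $\xi$, and therefore
$$|b_-(\lambda)-1|\le(26k|\xi|)^n\max(1,|\xi|)^n.$$
In either case, it follows that $|b_--1|\le\frac14$ for $0<\lambda\le1/\sigma$, and that
$$|b_-(\lambda)|\le1+\lambda^{4n}\le\lambda^k/100\qquad(\lambda\ge\sigma).$$

Apply the same construction to the reciprocals of the eigenvalues, and transform the result by $p(\lambda)\mapsto\lambda^kp(1/\lambda)$. This gives a polynomial $b_+$ of degree at most $k$, and a cut $c_+>1$ with $1\le\sigma/c_+\le208k$. The eigenvalues fall into three sets.

| set | range | $b_-$ | $b_+$ |
|---|---|---|---|
| $K_-$ | $\lambda<c_-$ | within $\frac14$ of $1$ | modulus at most $\frac1{100}$ |
| $K_0$ | $c_-<\lambda<c_+$ | $0$ | $0$ |
| $K_+$ | $\lambda>c_+$ | modulus at most $\frac1{100}\lambda^k$ | within $\frac14\lambda^k$ of $\lambda^k$ |

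In particular, $b=4(b_-+b_+)$ vanishes on $K_0$ and is at least $2\max(1,\lambda)^k$ at every other eigenvalue.

*Part 8. Crossing the interval.* For $|w|<2$, let $v(\lambda,w)$ be the sum of $(1-w)+w\lambda^k$ and the Lagrange interpolant on $K_0$ of
$$\lambda^{kw}-(1-w)-w\lambda^k.$$
Then $v(\cdot,0)=1$, $v(\cdot,1)=\lambda^k$, and $v(a,w)=a^{kw}$ on $K_0$.

The interpolated function is holomorphic and bounded by $\sigma^{Ck}$ within $1/(2\sigma)$ of $[1/\sigma,\sigma]$. Cauchy's estimate bounds its divided differences of order less than $n$ by $\sigma^{Ck}$, however close the nodes are. Newton's formula then gives
$$|v(\lambda,w)|\le\sigma^{C_2k}\max(1,\lambda)^k\qquad(\lambda>0)$$
with an absolute $C_2$.

Put $\epsilon=\sigma^{-C_2k}$. The function $b+\epsilon v$ is comparable in modulus to $b$ on $K_\pm$, and equals $\epsilon a^{kw}$ on $K_0$. So it links $\epsilon+b$ to $\epsilon\lambda^k+b$ with length $C\log(k\log\sigma)$.

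The table in Part 7 shows that the chain
$$S_{c_+}\ \to\ 1+4c_+^{-k}b_+\ \to\ 1+4b_+\ \to\ 1+b\ \to\ \epsilon+b$$
consists of a linear, an exponential, a linear and an exponential link. Its image under the reciprocal symmetry, taken in reverse, is
$$\epsilon\lambda^k+b\ \to\ \lambda^k+b\ \to\ \lambda^k+4b_-\ \to\ \lambda^k+4c_-^kb_-\ \to\ \lambda^k+c_-^k.$$
The last polynomial is a multiple of $S_{c_-}$. Each of these links has length at most $C\log(k\log\sigma)$. Root links of length $C\log2k$ join $S_\sigma$ to $S_{c_+}$, and $S_{c_-}$ to $S_{1/\sigma}$.

If instead $\sigma<10^5k$, one root link of length $C\log2k$ crosses the whole interval. Thus, whenever $(s',s)$ contains at most $n$ eigenvalues, $S_s$ is joined to $S_{s'}$ by links of total length at most
$$C\log\big(2k+k\log(s/s')\big).\tag{9}$$

*Part 9. The upper bound.* Cut $[1,\kappa]$ at every $(n+1)$st eigenvalue. There are at most $J_0=11N/k$ intervals, each with at most $n$ eigenvalues in its interior. Linear links join $1$ to $S_\kappa$, and $S_1$ to $\lambda^k$, which vanishes at $0$.

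Add (9) over the intervals and apply (8). Concavity of the logarithm, and monotonicity of the resulting bound in the number of intervals, give
$$\log T_k(K)\le CJ_0\log\Big(2k+\frac{k\log\kappa}{J_0}\Big)\le C\,\frac Nk\log H.$$
This proves part (b). ∎

### Proof of Theorem 3

Nonzero polynomials of degree at most $k$, taken up to constant factors, form $\mathbb P^k$. The conditions $p(a)=0$ at distinct points $a$ define hyperplanes in general position. Throughout this proof, $F(\lambda,t)$ has degree at most $k$ in $\lambda$ and is holomorphic for $|t|<1$.

*Part 1. An omitted interval.* Suppose $F(\lambda,t)\ne0$ for $\lambda\in[0,\frac12]$ and all $t$. Suppose also that $F(\cdot,0)$ has no zeros in $|\lambda|<1$. Let $t$ be within hyperbolic distance $d$ of $0$. The claim is that every zero of $F(\cdot,t)$ satisfies
$$|\lambda|\ge\frac1{42k^2e^{2d}}.\tag{10}$$

List the $k$ roots $\lambda_j(t)$, including those at infinity. The numbers $\zeta_j=\sqrt{1-1/(2\lambda_j)}$ lie in the right half-plane, and $|\zeta_j(0)|<2$. For real $\tau$, the symmetric functions
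$$\sum_j\zeta_j\qquad\text{and}\qquad\sum_j\frac1{\zeta_j-i\tau}$$
are holomorphic in $t$ and have positive real parts.

Harnack's inequality for the first gives $\operatorname{Re}\zeta_j(t)\le2ke^d$. For the second, take $\tau=\operatorname{Im}\zeta_j(t)$. If $|\tau|\ge4$, Harnack's inequality gives
$$\frac1{\operatorname{Re}\zeta_j(t)}\le\frac{8ke^d}{\tau^2}.$$
In all cases $\tau^2\le16k^2e^{2d}$. Hence $|\zeta_j(t)|^2\le20k^2e^{2d}$, which implies (10).

*Part 2. An omitted finite set.* Fix $d$, and choose a power of two $\delta$ with
$$\frac1{100k^2e^{2d}}\le\delta\le\frac1{50k^2e^{2d}}.$$
There is an integer $\nu$ with the following property. If $F$ never vanishes at $\lambda=2^{-j/\nu}$ for $0\le j\le\nu^2$, and $F(\cdot,0)$ has no zeros in $|\lambda|<1$, then $F(\cdot,t)$ has no zeros in $|\lambda|<\delta$ for $t$ within distance $d$ of $0$.

Otherwise take a counterexample for each $\nu\ge2k$. All of them omit the hyperplanes belonging to $1,\frac12,\ldots,2^{-2k}$. By Dufresnoy's theorem, a subsequence converges to a holomorphic map into $\mathbb P^k$.

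By Hurwitz's theorem, the limit at $t=0$ has no zeros in $|\lambda|<1$. Each $a\in[0,\frac12]$ is a limit of omitted points. So the limit function at $\lambda=a$ vanishes either for no $t$ or for all $t$, and its value at $t=0$ excludes the second case. Part 1 now applies to the limit. But the limit has a zero with $|\lambda|\le\delta$ at some $t$ within distance $d$ of $0$. This contradicts (10).

*Part 3. Proof of (a).* Choose $d$ so that
$$\frac d{2d+\log(100k^2)}\ge\frac12-\varepsilon,$$
and take $\nu$ from Part 2. If $\kappa<2^\nu$, the assertion follows from $T_k\ge1$.

Otherwise let $F$ be admissible with target $\rho$. Move along the positive $t$ axis from $0$ in hyperbolic steps of length $d$. At step $j=0,1,\ldots$, recenter the disk and rescale $\lambda$ by $\kappa\delta^j$. Part 2 applies inductively as long as $\kappa\delta^j\ge2^\nu$, and it keeps $F(0,t)$ nonzero throughout that step. Hence
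$$\log\frac{1+\rho}{1-\rho}\ge d\,\frac{\log(\kappa/2^\nu)}{\log(1/\delta)}\ge\Big(\frac12-\varepsilon\Big)\log\frac\kappa{2^\nu}.$$
Theorem 1 gives (a).

*Part 4. Proof of (b).* There is $d_k>0$ with the following property. If $F$ never vanishes at $\lambda=0,1,\ldots,2k$, and $F(\cdot,0)$ has a zero in $|\lambda|\le1$, then $F(\cdot,t)$ has a zero in $|\lambda|<2$ for all $t$ within distance $d_k$ of $0$. Otherwise Dufresnoy's theorem would give a nonzero limit polynomial with a zero in $|\lambda|\le1$ and none in $|\lambda|<2$.

Let $F$ be admissible with target $\rho$ for the lattice set $K$. Let $\phi(t)\in[0,\infty]$ be the least modulus of a zero of $F(\cdot,t)$. This function is continuous, with $\phi(0)=\infty$ and $\phi(\rho)=0$.

Suppose $1.2\le\phi(t)\le1.8$, and let $a$ be a lattice point nearest to a zero of modulus $\phi(t)$. The points $a+j/\nu$ for $0\le j\le2k$ lie in $K$. So $\phi$ increases by at most $3/\nu$ within distance $d_k$ of $t$.

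Start from the least positive $t$ with $\phi(t)=1.2$ and move toward $0$. At least $\nu/5$ steps of length $d_k$ are needed. Thus $\log T_k(K)\ge d_k\nu/5$. Since $N\le25\nu^2$, part (b) follows. ∎

### Proof of Theorem 4

*Part 1. Multipliers.* Consider multivalued holomorphic functions on $D$ that acquire a constant factor of modulus $1$ on a circuit around each component of $K$. The list $\chi$ of these factors has product $1$, so such lists form a compact torus. Let $\mathcal M(\chi)$ be the supremum of $|\varphi(0)|$ over functions with multipliers $\chi$ and $|\varphi|\le1$.

Let $g^*$ be a harmonic conjugate of $g$. The function $e^{-k(g+ig^*)}$ has a zero of order $k$ at infinity and multipliers $\chi_k=(e^{-2\pi ik\omega_j})_j$. Multiplication by it shows that
$$M_k=e^{kg(0)}\mathcal M(\chi_k).\tag{11}$$

The function $\mathcal M$ is positive and continuous. Indeed, let $h_j$ be the harmonic measure functions of all components but one. The period matrix of their conjugates is nonsingular. So the functions $\exp\sum_j\epsilon_j(h_j+ih_j^*)$, with real $\epsilon_j$, realize all multipliers. Multipliers near the trivial one need only small $\epsilon_j$. The moduli of these functions lie between $\exp(\pm\sum|\epsilon_j|)$, and multiplying by them proves both assertions.

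*Part 2. The upper bound.* Let $f$ be a function in the definition of $M_k$, rotated so that $f(0)>1$. If there is none, the bound is trivial. The function $f$ has a pole of some order $d$ at infinity, with $1\le d\le k$. So $1/f$ maps $\{|f|>1\}$ properly onto the unit disk with degree $d$.

Let $\lambda_1(t),\ldots,\lambda_d(t)$ be the preimages of $t$, and fix $a\in K$. Then
$$F(\lambda,t)=\prod_{j=1}^d\Big(1-\frac{\lambda-a}{\lambda_j(t)-a}\Big)$$
is admissible with target $1/f(0)$. Hence $R_k\le1/M_k$. If every $k\omega_j$ is an integer, (11) gives $R_k\le e^{-kg(0)}$.

*Part 3. The lower bound.* Take a method with rate at most $\rho\in(0,1)$ on $K$. Number the roots $X_j(\lambda)$ of $P(\lambda,X)$ by decreasing modulus. Jensen's formula gives
$$U(\lambda):=\sum_j\log^+\frac{|X_j(\lambda)|}\rho=\frac1{2\pi}\int_0^{2\pi}\log\frac{|P(\lambda,\rho e^{i\theta})|}{\rho^m}\,d\theta.$$
So $U$ is continuous and subharmonic, vanishes on $K$, and is at most $k\log|\lambda|+O(1)$ at infinity. The maximum principle gives $U\le kg$.

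Put
$$v=kg-\log^+(|X_1|/\rho).$$
This function is continuous and nonnegative. By Vesentini's theorem for the companion matrix, it is superharmonic in $D\setminus\{\infty\}$. Since $P(0,1)=0$,
$$0\le v(0)\le kg(0)+\log\rho.\tag{12}$$
This completes part (a) and the sufficiency in part (b).

Wherever $v<kg/2$, the first term of $U$ exceeds the sum of all the others. There $X_1$ is a simple root, strictly largest in modulus, and is therefore holomorphic and single valued. On this set,
$$\varphi=(X_1/\rho)\,e^{-k(g+ig^*)}$$
has modulus $e^{-v}\le1$ and multipliers $\chi_k$.

*Part 4. Passage to a limit.* Consider a sequence of methods with degrees $k_n$ and arbitrary orders, and form $v_n$ and $\varphi_n$ as in Part 3. Suppose that $v_n(0)/k_n\to0$, that $v_n(0)\to\alpha<\infty$, and that $\chi_{k_n}\to\chi$. The claim is that some $\varphi$ on $D$ has multipliers $\chi$ and satisfies
$$|\varphi|\le1,\qquad|\varphi(0)|\ge e^{-\alpha}.\tag{13}$$

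Take any smooth, relatively compact subdomain of $D\setminus\{\infty\}$ that contains $0$. There $v_n/k_n$ is a Green potential plus a nonnegative harmonic function. Both parts tend to zero at $0$. So the Riesz masses tend to zero on compact subsets, and the harmonic parts tend to zero locally uniformly. Hence $v_n/k_n$ and its gradient tend to zero in $L^1_{\rm loc}$.

Put
$$\eta_n=\Big(1-\frac{4v_n}{k_ng}\Big)^+.$$
Then $\eta_n\to1$ and $\nabla\eta_n\to0$ in $L^1_{\rm loc}$. The support of $\eta_n$ lies in the open set where $\varphi_n$ is defined. Extended by zero, $\psi_n=\eta_n\varphi_n$ is defined on the universal cover of $D\setminus\{\infty\}$, and
$$|\psi_n|\le1,\qquad\bar\partial\psi_n=\varphi_n\,\bar\partial\eta_n\to0\ \text{ in }L^1_{\rm loc}.$$

On each small disk, subtracting the Cauchy transform of $\bar\partial\psi_n$ leaves holomorphic functions bounded in $L^1$. The transforms tend to zero in $L^1$. So a subsequence of $\psi_n$ converges almost everywhere to a holomorphic $\varphi$ with $|\varphi|\le1$ and multipliers $\chi$. It is bounded and single valued around infinity, so it extends there.

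Along a further subsequence, $e^{-v_n}\to|\varphi|$ almost everywhere. By the mean value inequality and Fatou's lemma, $\alpha$ is at least the mean of $-\log|\varphi|$ over any small disk centered at $0$. Shrinking the disk proves (13).

*Part 5. Conclusion.* Suppose $R_k=e^{-kg(0)}$ for a fixed $k$. Choose methods with $\rho$ decreasing to this value. By (12), $v_n(0)\to0$. Then (13) gives $|\varphi(0)|=1$, so $\varphi$ is constant. Its multipliers $\chi_k$ are therefore trivial, and every $k\omega_j$ is an integer. This proves (b).

For (c), take for each large $k$ a method with rate at most $\rho=(1+1/k)R_k$. Part (a), (11), (12) and the positivity of $\mathcal M$ on the compact torus show that $\rho<1$ for large $k$ and that $v(0)$ stays bounded. Every subsequence has a further subsequence on which $v(0)$ and $\chi_k$ converge, say to $\alpha$ and $\chi$. Along it, (12) and (13) give
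$$\liminf R_ke^{kg(0)}\ge e^\alpha\ge1/\mathcal M(\chi).$$
By (11) and the continuity of $\mathcal M$, it follows that $\liminf M_kR_k\ge1$. Part (a) gives the opposite bound. ∎
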